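# Optimal Convergence Factors for Horizontal Linear Complementarity Problems with Two Symmetric Positive Definite Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider horizontal linear complementarity problems whose matrices $A$ and $B$ are symmetric positive definite, with given bounds on their extreme eigenvalues. Let $\kappa_A,\kappa_B>1$ be the ratios of these bounds, and let $s_A,s_B$ be the corresponding values of $(\sqrt\kappa-1)/(\sqrt\kappa+1)$. When $(\sqrt{\kappa_A}-1)(\sqrt{\kappa_B}-1)<2$, we give an inverse-free modulus-based iteration that converges globally with factor $r$, the positive root of $r^2=(s_A+s_B)r+s_As_B$. In unrestricted dimension, no deterministic method that applies $A$ and $B$ separately, in parallel rounds, has a smaller worst-case factor per round. The same lower bound holds per half-step for the two-step modulus-based AOR methods. If systems involving both matrices may be solved, the optimal factor is $(s_A+s_B)/(1-s_As_B)$. When $(\sqrt{\kappa_A}-1)(\sqrt{\kappa_B}-1)>2$, deciding solvability is NP-complete.

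*2020 Mathematics Subject Classification.* 65F10, 90C33, 90C60.

*Keywords.* Horizontal linear complementarity problem; modulus-based iteration; optimal convergence factor; lower bound.

## 1. Introduction

Given $A,B\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the horizontal linear complementarity problem HLCP$(A,B,q)$ asks for vectors $z,w$ with
$$Az-Bw=q,\qquad z\ge0,\quad w\ge0,\quad z^Tw=0 .$$
The case $B=I$ is the linear complementarity problem (LCP). See [1, 2] for the theory and its applications.

Bai [3] introduced modulus-based matrix splitting methods for the LCP, and Zhang [4] gave a two-step version. Mezzadri and Galligani [5] extended the one-step method to the HLCP. Jia, Wang and Wang [6] extended the two-step method, and further results for $H_+$-matrices are due to Zheng and Vong [7, 8]. For positive definite matrices, [5] and [6] give sufficient conditions for convergence. In particular, Corollary 4.2 of [6] gives four conditions in terms of the extreme eigenvalues of the splitting matrices. Without splitting, its estimates yield convergence for some parameter when the condition numbers satisfy $(\kappa_A-1)(\kappa_B-1)<4$.

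Much more is known for the symmetric LCP. The optimal shift of the unsplit modulus method is given in [9], and extrapolated methods are studied in [10, 11]. Optimal methods for strongly convex composite minimization also apply [12]. These results concern a single symmetric matrix. In the horizontal problem, the matrix $B^{-1}A$ of the equivalent LCP is in general nonsymmetric, even when $A$ and $B$ are symmetric.

In this paper we ask what the extreme eigenvalues of the two matrices can guarantee, whatever method is used. Let $A$ and $B$ be symmetric with spectra in $[a_1,a_2]$ and $[b_1,b_2]$, where $0<a_1<a_2$ and $0<b_1<b_2$. Put
$$\kappa_A=\frac{a_2}{a_1},\quad \kappa_B=\frac{b_2}{b_1},\quad s_A=\frac{\sqrt{\kappa_A}-1}{\sqrt{\kappa_A}+1},\quad s_B=\frac{\sqrt{\kappa_B}-1}{\sqrt{\kappa_B}+1},$$
and
$$r=\frac{s_A+s_B+\sqrt{(s_A+s_B)^2+4s_As_B}}{2},\qquad \tau=\frac{s_A+s_B}{1-s_As_B}. \tag{1}$$
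Each of the inequalities $r<1$ and $\tau<1$ is equivalent to $s_A+s_B+s_As_B<1$, that is, to
$$(\sqrt{\kappa_A}-1)(\sqrt{\kappa_B}-1)<2. \tag{2}$$
We prove the following.

- Under (2), a new iteration, with one product by $A$ and one by $B$ per step, converges from every initial vector with factor $r$ (Theorem 4.3).
- Under (2), $r$ is the optimal worst-case factor per round, over all dimensions, for deterministic methods that use the two matrices separately. This remains true if shifted systems in $A$ alone or $B$ alone may be solved. If the matrices may be combined, the optimal factor is $\tau$ (Corollary 4.6).
- Under (2), no choice of parameters gives the two-step relaxation methods of [6] a worst-case factor below $r$ per half-step. The worst case includes the ordering of the unknowns (Theorem 4.7).
- If the left-hand side of (2) exceeds $2$, deciding solvability is NP-complete (Theorem 4.8).

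Condition (2) is Strang's condition for $AB+BA$ to be positive definite [13]; see also Gustafson's theory of operator angles [14]. Unique solvability under (2) is therefore a consequence of classical results. As $\kappa_B\to1$, both $r$ and $\tau$ tend to the familiar Chebyshev factor $s_A$. Our subject is the interaction of two nontrivial spectra, for which we know of no earlier optimal method or matching lower bound.

Several ingredients are borrowed. The recurrences are of second-order Richardson type [15]. We analyse them by the unitary dilation of a contraction [16] and a quadratic Lyapunov function, in the spirit of [17]. The lower bounds use the chain and resisting-oracle techniques of [18, 19]. The hardness proof adapts Chung's reduction for the LCP [20].

Section 2 contains notation and lemmas. Section 3 describes the methods, and Section 4 proves the upper bounds, the lower bounds and the complexity theorem. Section 5 evaluates the factors in examples, and Section 6 concludes.

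## 2. Preliminary results

The norm $\|\cdot\|$ is Euclidean and $\mathbf 1$ is the vector of ones. We write $x_+=(|x|+x)/2$ and $x_-=(|x|-x)/2$.

Dividing $A$ by $\sqrt{a_1a_2}$ and $B$ by $\sqrt{b_1b_2}$ only rescales $z$ and $w$. We therefore work with the class $\mathcal C$ of pairs of symmetric matrices, of any order, such that
$$\frac{1-s_A}{1+s_A}I\preceq A\preceq\frac{1+s_A}{1-s_A}I,\qquad \frac{1-s_B}{1+s_B}I\preceq B\preceq\frac{1+s_B}{1-s_B}I. \tag{3}$$
Set $t_A=s_A/r$ and $t_B=s_B/r$. By (1),
$$t_A+t_B+t_At_B=1,\qquad 0<t_A,t_B<1,\qquad s_A+s_B<r. \tag{4}$$
In terms of angles,
$$\arctan t_A+\arctan t_B=\frac\pi4,\qquad \arctan s_A+\arctan s_B=\arctan\tau. \tag{5}$$

**Lemma 2.1.** *The pair $(z,w)$ solves HLCP$(A,B,q)$ if and only if $(z,w)=(x_+,x_-)$ for some $x$ with*
$$Ax_+-Bx_-=q. \tag{6}$$
*For any $x$ and $y$, the differences $\tilde z=x_+-y_+$ and $\tilde w=x_--y_-$ satisfy $\tilde z^T\tilde w\le0$ and $\|\tilde z\|^2+\|\tilde w\|^2\le\|x-y\|^2$.*

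*Proof.* For the first assertion take $x=z-w$, as in [5]. Next, $\tilde z^T\tilde w=-x_+^Ty_--y_+^Tx_-\le0$. The last inequality follows by expanding $\|x-y\|^2=\|\tilde z-\tilde w\|^2$. □

For $t>0$ define
$$Q_t(y,g)=\frac1t\|y-g\|^2-t\|y+g\|^2 .$$

**Lemma 2.2.** *Let $t_1,t_2>0$, $t_1t_2<1$ and $t=(t_1+t_2)/(1-t_1t_2)$. Then, for all $z,w,g\in\mathbb R^n$,*
$$Q_{t_1}(z,g)+Q_{t_2}(w,g)\ge Q_t(z,w).$$

*Proof.* Write $t_1=\tan(\varphi/2)$ and $t_2=\tan(\psi/2)$. Then $\varphi+\psi<\pi$ and $t=\tan((\varphi+\psi)/2)$. We have
$$Q_{t_1}(z,g)=2\cot\varphi\,(\|z\|^2+\|g\|^2)-\frac{4z^Tg}{\sin\varphi},$$
and similar formulas hold for the other two forms. With $S=\sin(\varphi+\psi)>0$, comparison of coefficients gives
$$Q_{t_1}(z,g)+Q_{t_2}(w,g)-Q_t(z,w)=\frac{2\,\|Sg-(\sin\psi)z-(\sin\varphi)w\|^2}{S\sin\varphi\sin\psi}\ge0 .$$
Here we used $\cot\varphi+\cot\psi=S/(\sin\varphi\sin\psi)$, together with $\cot\varphi-\cot(\varphi+\psi)=\sin\psi/(S\sin\varphi)$ and its counterpart for $\psi$. □

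**Lemma 2.3.** *Let $y$ and $g$ be nonzero vectors of equal length that form the angle $2\arctan t$, where $0<t<1$.*

*(i) Their plane has an orthonormal basis $f,h$ with $y=c(f+th)$ and $g=c(f-th)$, where $c=\|y\|/\sqrt{1+t^2}$.*

*(ii) Some symmetric operator on this plane, with eigenvalues $(1-t)/(1+t)$ and $(1+t)/(1-t)$, maps $y$ to $g$.*

*Proof.* Take $f$ and $h$ to be the unit vectors along $y+g$ and $y-g$. In this basis, the operator
$$\frac1{1-t^2}\begin{pmatrix}1+t^2&-2t\\-2t&1+t^2\end{pmatrix}$$
has the required properties. □

## 3. The modulus-based iterations

We first recall the two-step method of [6], written in residual form.

**Method 3.1** ([6]). Let $A=M_A'-N_A'=M_A''-N_A''$ and $B=M_B'-N_B'=M_B''-N_B''$. Let $\gamma>0$ and let $\Omega$ be a positive diagonal matrix. With a vector $x$ associate $z=(|x|+x)/\gamma$ and $w=\Omega(|x|-x)/\gamma$. One iteration consists of two half-steps
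$$x\leftarrow x+\gamma M^{-1}(q-Az+Bw), \tag{7}$$
the first with $M=M_A'+M_B'\Omega$ and the second with $M=M_A''+M_B''\Omega$.

Write $A=D_A-L_A-U_A$ in terms of its diagonal, strictly lower and strictly upper triangular parts, and do the same for $B$. The two-step AOR method (TMAOR) uses $M_A'=(D_A-\beta L_A)/\alpha$ and $M_A''=(D_A-\beta U_A)/\alpha$, with the analogous choices for $B$. It includes the two-step Jacobi, Gauss–Seidel and SOR methods.

With no splitting, $\Omega=I$ and $\gamma=2$, each half-step reduces to the following iteration.

**Method 3.2** (the unsplit iteration [5]). For $k=0,1,\dots$, solve
$$(A+B)x^{(k+1)}=(B-A)|x^{(k)}|+2q .$$

Before the normalization (3), this corresponds to $\Omega=\sqrt{a_1a_2/(b_1b_2)}\,I$.

To avoid linear systems, we write (6) as $x=q+(I-A)x_+-(I-B)x_-$ and approximate the two products by separate three-term recurrences.

**Method 3.3** (the inverse-free iteration with two recurrences).

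**Step 1.** Choose $x^{(0)}$ and set
$$z^{(-1)}=z^{(0)}=x^{(0)}_+,\qquad u^{(-1)}=u^{(0)}=(I-A)z^{(0)},$$
$$w^{(-1)}=w^{(0)}=x^{(0)}_-,\qquad v^{(-1)}=v^{(0)}=(I-B)w^{(0)}.$$

**Step 2.** For $k=0,1,\dots$, compute
$$u^{(k+1)}=s_A^2u^{(k-1)}+(1-s_A^2)(I-A)z^{(k)}+2s_A^2\big(z^{(k)}-z^{(k-1)}\big), \tag{8}$$
$$v^{(k+1)}=s_B^2v^{(k-1)}+(1-s_B^2)(I-B)w^{(k)}+2s_B^2\big(w^{(k)}-w^{(k-1)}\big), \tag{9}$$
$$x^{(k+1)}=q+u^{(k+1)}-v^{(k+1)},\qquad z^{(k+1)}=x^{(k+1)}_+,\qquad w^{(k+1)}=x^{(k+1)}_- .$$

Every pair $(z^{(k)},w^{(k)})$ is nonnegative and complementary. A stopping test should therefore use the residual $Az^{(k)}-Bw^{(k)}-q$, which needs no additional products.

To state optimality, we specify the competing methods.

**Definition 3.4.** An *expression* $R(A,B)$ is formed from $I$, $A$ and $B$ by linear combinations, products and inverses, whenever these inverses exist. It is *separate* if it involves at most one of $A$ and $B$.

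A *joint method* is a deterministic procedure that receives $q,x^{(0)},s_A,s_B$ and works in rounds. In each round it selects at most $m$ pairs $(R,y)$, using only the information obtained before that round, and then receives the vectors $R(A,B)y$. Here $m\ge2$ is an arbitrary fixed integer. After $k$ rounds it returns an approximation $x^{(k)}$ to the solution of (6). It has no other access to $A$ and $B$, and all other computation is unrestricted.

A *separate method* is a joint method that uses only separate expressions.

**Remark 3.5.** Method 3.3 is separate and Method 3.2 is joint, each with one round per step. A separate method may also solve systems with $A+cI$ or $B+cI$, and a joint method may solve systems with $A+cB$. Both may use arbitrary memory, adaptive parameters and guesses of the active set. Triangular sweeps use individual matrix entries, so we treat them by a direct argument in Theorem 4.7.

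## 4. Convergence theorems

### 4.1. Upper bounds

**Theorem 4.1.** *Let $(A,B)\in\mathcal C$. Then $Az=Bw$ implies $\|z-w\|\le\tau\|z+w\|$. If (2) holds, then (6) has a unique solution $x^*$ for every $q$, and Method 3.2 satisfies*
$$\|x^{(k)}-x^*\|\le\tau^k\|x^{(0)}-x^*\|$$
*for every initial vector.*

*Proof.* Let $g=Az=Bw$. Each eigenvalue $\lambda$ of $A$ satisfies $|1-\lambda|\le s_A(1+\lambda)$, so $Q_{s_A}(z,g)\le0$. Likewise $Q_{s_B}(w,g)\le0$. Lemma 2.2 gives $Q_\tau(z,w)\le0$, which is the first assertion.

Given $y$, let $d=(A+B)^{-1}(B-A)y$. Then $A(y+d)=B(y-d)$, and hence $\|d\|\le\tau\|y\|$. Since $x\mapsto|x|$ is nonexpansive, the iteration map of Method 3.2 is a contraction with constant $\tau<1$. Its fixed points are exactly the solutions of (6). □

The analysis of Method 3.3 rests on an exact energy balance for each recurrence.

**Lemma 4.2.** *Let $A$ satisfy (3), and write $s=s_A$. Let $\{z^{(k)}\}_{k\ge-1}$ be any sequence with $z^{(-1)}=z^{(0)}$. Define $u^{(k)}$ by (8) with $u^{(-1)}=u^{(0)}=(I-A)z^{(0)}$, and put $p^{(k)}=2z^{(k)}-u^{(k)}$. Then there are vectors $y^{(k)}$ such that*
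$$\|u^{(k+1)}\|^2+\|y^{(k+1)}\|^2=s^2\big(\|p^{(k)}\|^2+\|y^{(k)}\|^2\big),\qquad k\ge0, \tag{10}$$
*and*
$$\|u^{(1)}\|^2+\|y^{(1)}\|^2\le\frac{4s^2}{(1-s)^2}\|z^{(0)}\|^2. \tag{11}$$

*Proof.* Let
$$J=\frac{(1+s^2)I-(1-s^2)A}{2s}.$$
By (3), $J$ is symmetric with $\|J\|\le1$. Put $C=(I-J^2)^{1/2}$. Recurrence (8) becomes
$$u^{(k+1)}=sJ\big(p^{(k)}+u^{(k)}\big)-s^2p^{(k-1)}. \tag{12}$$
Define
$$y^{(0)}=-s(I-sJ)^{-1}Cp^{(0)},\qquad y^{(k+1)}=s\big(Jy^{(k)}-Cp^{(k)}\big).$$
Then $y^{(1)}=y^{(0)}$. We also have $u^{(1)}=u^{(0)}$ by (8), and $p^{(-1)}=p^{(0)}$.

We claim that
$$Cy^{(k)}=Ju^{(k)}-sp^{(k-1)},\qquad k\ge0. \tag{13}$$
For $k=0$, equation (12) gives $(I-sJ)u^{(0)}=s(J-sI)p^{(0)}$. Consequently
$$(I-sJ)\big(Ju^{(0)}-sp^{(0)}\big)=-s(I-J^2)p^{(0)}=(I-sJ)Cy^{(0)},$$
and $I-sJ$ is invertible. If (13) holds for $k$, then (12) gives $u^{(k+1)}=s(Jp^{(k)}+Cy^{(k)})$. Hence
$$Ju^{(k+1)}-sp^{(k)}=sC\big(Jy^{(k)}-Cp^{(k)}\big)=Cy^{(k+1)},$$
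which proves the claim.

We have thus shown that
$$\begin{pmatrix}u^{(k+1)}\\y^{(k+1)}\end{pmatrix}=s\begin{pmatrix}J&C\\-C&J\end{pmatrix}\begin{pmatrix}p^{(k)}\\y^{(k)}\end{pmatrix}.$$
The block matrix is orthogonal, and (10) follows.

Finally, take $k=0$ in (10) and use $u^{(1)}=u^{(0)}$, $y^{(1)}=y^{(0)}$ and $p^{(0)}=(I+A)z^{(0)}$. This gives
$$(1-s^2)\big(\|u^{(1)}\|^2+\|y^{(1)}\|^2\big)=s^2\big(\|p^{(0)}\|^2-\|u^{(0)}\|^2\big)=4s^2(z^{(0)})^TAz^{(0)} .$$
The upper bound on $A$ in (3) now yields (11). □

**Theorem 4.3.** *Let $(A,B)\in\mathcal C$, assume (2), and put $\kappa=\max\{\kappa_A,\kappa_B\}$. For every $q$ and every initial vector, Method 3.3 satisfies*
$$\|x^{(k)}-x^*\|\le(1+\sqrt\kappa)\,r^k\,\|x^{(0)}-x^*\|,\qquad k\ge1 .$$

*Proof.* The solution $x^*$ exists by Theorem 4.1. Put $z^*=x^*_+$, $w^*=x^*_-$, $u^*=(I-A)z^*$ and $v^*=(I-B)w^*$. These constant vectors satisfy (8), (9) and $x^*=q+u^*-v^*$.

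Denote differences from these vectors by a tilde. Lemma 4.2 applies to $(\tilde z^{(k)},\tilde u^{(k)})$ and gives sequences $p_A^{(k)},y_A^{(k)}$. Applied with $B$ and $s_B$ to $(\tilde w^{(k)},\tilde v^{(k)})$, it gives sequences $p_B^{(k)},y_B^{(k)}$. Define
$$E_k=\frac{\|\tilde u^{(k)}\|^2+\|y_A^{(k)}\|^2}{s_A}+\frac{\|\tilde v^{(k)}\|^2+\|y_B^{(k)}\|^2}{s_B}.$$

Fix $k\ge1$ and omit the superscript $(k)$. Since $\tilde z-\tilde w=\tilde x=\tilde u-\tilde v$, we may put
$$g=\tilde z-\tilde u=\tilde w-\tilde v .$$
Then
$$\tilde u=\tilde z-g,\qquad p_A=\tilde z+g,\qquad \tilde v=\tilde w-g,\qquad p_B=\tilde w+g .$$
By (4), $(t_A+t_B)/(1-t_At_B)=1$. Lemmas 2.2 and 2.1 therefore give
$$Q_{t_A}(\tilde z,g)+Q_{t_B}(\tilde w,g)\ge Q_1(\tilde z,\tilde w)=-4\tilde z^T\tilde w\ge0 .$$
Multiplying by $r$ and rearranging, we obtain
$$s_A\|p_A\|^2+s_B\|p_B\|^2\le r^2\left(\frac{\|\tilde u\|^2}{s_A}+\frac{\|\tilde v\|^2}{s_B}\right).$$
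Together with (10) and $s_A,s_B<r$, this shows that
$$E_{k+1}=s_A\big(\|p_A\|^2+\|y_A\|^2\big)+s_B\big(\|p_B\|^2+\|y_B\|^2\big)\le r^2E_k .$$

Let $s=\max\{s_A,s_B\}$. By (11) and Lemma 2.1,
$$E_1\le\frac{4s}{(1-s)^2}\|\tilde x^{(0)}\|^2 .$$
By the Cauchy–Schwarz inequality,
$$\|\tilde x^{(k)}\|^2=\|\tilde u^{(k)}-\tilde v^{(k)}\|^2\le(s_A+s_B)E_k .$$
Since $s\le s_A+s_B<r$, we conclude that
$$\|\tilde x^{(k)}\|^2\le\frac{4r^{2k}}{(1-s)^2}\|\tilde x^{(0)}\|^2 .$$
The identity $2/(1-s)=1+\sqrt\kappa$ completes the proof. □

### 4.2. Lower bounds

We construct problems whose solutions decay geometrically along a chain, while each round advances by at most one link.

Let $e_0,e_0',\dots,e_\ell,e_\ell'$ be the coordinate vectors of $\mathbb R^{2(\ell+1)}$, in any order. We call $\operatorname{span}\{e_j,e_j'\}$ *level $j$*. Let $V_j$ be the sum of levels $0,\dots,j$, and put $V_{-1}=\{0\}$.

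**Lemma 4.4.** *Assume (2), let $\ell\ge1$, and let $\rho$ be either $r$ or $\tau$. There is a pair $(A^\circ,B^\circ)\in\mathcal C$ with the following properties.*

*(i) The vectors $z^\circ=\sum_{j=0}^\ell\rho^je_j$ and $w^\circ=\sum_{j=0}^\ell\rho^je_j'$ satisfy $A^\circ z^\circ-B^\circ w^\circ=e_0-e_0'$.*

*(ii) For $0\le j<\ell$ we have $R(A^\circ,B^\circ)V_j\subseteq V_{j+1}$. This holds for every separate expression if $\rho=r$, and for every expression if $\rho=\tau$.*

*Proof.* (a) Let $\rho=r$. Put $\theta=2\arctan t_A$ and $g_j=(\cos\theta)e_j+(\sin\theta)e_j'$. By (5), the unit vector $g_j$ forms the angle $2\arctan t_A$ with $e_j$ and the angle $2\arctan t_B$ with $e_j'$.

By Lemma 2.3(i), level $j$ has an orthonormal basis $f_j,h_j$ with
$$e_j=c(f_j+t_Ah_j),\qquad g_j=c(f_j-t_Ah_j),\qquad c=(1+t_A^2)^{-1/2}.$$
Since $rt_A=s_A$, regrouping gives
$$z^\circ=c\Big[t_Ah_0+\sum_{j<\ell}r^j(f_j+s_Ah_{j+1})+r^\ell f_\ell\Big].$$
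The whole space is the orthogonal sum
$$\operatorname{span}\{h_0\}\oplus\bigoplus_{j<\ell}\operatorname{span}\{f_j,h_{j+1}\}\oplus\operatorname{span}\{f_\ell\}. \tag{14}$$

Let $A^\circ$ be the identity on the two lines in (14). On each plane, let it be the operator of Lemma 2.3(ii) that maps $f_j+s_Ah_{j+1}$ to $f_j-s_Ah_{j+1}$. Then $A^\circ$ satisfies (3), and
$$A^\circ z^\circ=e_0+\sum_{j=1}^\ell r^jg_j .$$
The same construction with $e_j',t_B,s_B$ in place of $e_j,t_A,s_A$ gives a matrix $B^\circ$ satisfying (3) with
$$B^\circ w^\circ=e_0'+\sum_{j=1}^\ell r^jg_j .$$
This proves (i).

Every expression in $A^\circ$ alone preserves the summands of (14). It therefore maps $V_j$ into $V_j\oplus\operatorname{span}\{h_{j+1}\}\subseteq V_{j+1}$. The same argument applies to $B^\circ$ with its own decomposition. This proves (ii).

(b) Let $\rho=\tau$. Now put $f_j=(e_j+e_j')/\sqrt2$ and $h_j=(e_j-e_j')/\sqrt2$. Then
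$$\sqrt2\,z^\circ=h_0+\sum_{j<\ell}\tau^j(f_j+\tau h_{j+1})+\tau^\ell f_\ell,$$
$$\sqrt2\,w^\circ=-h_0+\sum_{j<\ell}\tau^j(f_j-\tau h_{j+1})+\tau^\ell f_\ell .$$
By (5), the vectors $f_j\pm\tau h_{j+1}$ form the angle $2\arctan s_A+2\arctan s_B$. In their plane choose a vector $g_j$ of the same length that forms the angle $2\arctan s_A$ with the first and $2\arctan s_B$ with the second.

Use Lemma 2.3(ii) to define $A^\circ$ and $B^\circ$ on this plane so that
$$A^\circ(f_j+\tau h_{j+1})=g_j=B^\circ(f_j-\tau h_{j+1}).$$
Let both matrices fix $h_0$ and $f_\ell$. Then (3) holds, and $A^\circ z^\circ-B^\circ w^\circ=\sqrt2\,h_0=e_0-e_0'$. This time both matrices preserve the same decomposition (14), so (ii) holds for every expression. □

**Theorem 4.5.** *Assume (2), and let $k\ge1$. For every separate method there are a pair $(A,B)\in\mathcal C$ of order $n=2(km+2k+4)$, a vector $q$ and an initial vector $x^{(0)}\ne x^*$ such that, after $k$ rounds,*
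$$\|x^{(k)}-x^*\|\ge\frac{r^{k+1}}{\sqrt2}\,\|x^{(0)}-x^*\| .$$
*For every joint method the same statement holds with $\tau$ in place of $r$.*

*Proof.* Apply Lemma 4.4 with $\ell=2k+1$ and the appropriate $\rho$. Put $d=km+2k+4$. Let $\mathbf 1_1$ and $\mathbf 1_2$ be the indicator vectors of the first and last $d$ coordinates of $\mathbb R^{2d}$.

We shall choose orthonormal vectors $p_0,\dots,p_\ell$ supported on the first $d$ coordinates and orthogonal to $\mathbf 1_1$. We shall also choose orthonormal vectors $p_0',\dots,p_\ell'$ supported on the last $d$ coordinates and orthogonal to $\mathbf 1_2$. For any such choice, define the isometry $W$ by $We_j=p_j$ and $We_j'=p_j'$. With $\varepsilon=(\ell+1)^{-1/2}$, put
$$A=WA^\circ W^T+I-WW^T,\qquad B=WB^\circ W^T+I-WW^T,$$
$$x^{(0)}=\mathbf 1_1-\mathbf 1_2,\qquad q=x^{(0)}+\varepsilon(p_0-p_0').$$
Then $(A,B)\in\mathcal C$.

The vectors $z^*=\mathbf 1_1+\varepsilon Wz^\circ$ and $w^*=\mathbf 1_2+\varepsilon Ww^\circ$ have disjoint supports. They are nonnegative because $\varepsilon\|z^\circ\|=\varepsilon\|w^\circ\|\le1$, and they satisfy $Az^*-Bw^*=q$. By Theorem 4.1, the unique solution of (6) is
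$$x^*=x^{(0)}+\varepsilon\sum_{j=0}^\ell\rho^j(p_j-p_j'). \tag{15}$$

We now choose the vectors while the method runs. Fix $p_0$ and $p_0'$ first, which determines $q$. Suppose that before round $j\le k$ the vectors with indices less than $j$ have been fixed, and that they determine all earlier answers. The queries of round $j$ are then determined. We require all $p_i,p_i'$ with $i\ge j$ to be orthogonal to the queried vectors, and we fix $p_j,p_j'$ subject to the requirements made so far.

For a query $(R,y)$ of this round we have $W^Ty\in V_{j-1}$ and
$$R(A,B)y=WR(A^\circ,B^\circ)W^Ty+R(1,1)\,(y-WW^Ty).$$
By Lemma 4.4(ii), this answer depends only on the vectors with indices at most $j$. Whether the expression is defined does not depend on $W$. Thus the induction continues.

After round $k$ the output $x^{(k)}$ is determined. We choose the remaining vectors orthogonal to it as well. Each vector is subject to at most $1+\ell+km+1<d$ homogeneous linear conditions, so all these choices are possible.

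By (15),
$$\frac{\|x^{(k)}-x^*\|^2}{\|x^{(0)}-x^*\|^2}\ge\frac{\sum_{j=k+1}^{2k+1}\rho^{2j}}{\sum_{j=0}^{2k+1}\rho^{2j}}=\frac{\rho^{2k+2}}{1+\rho^{2k+2}}\ge\frac{\rho^{2k+2}}2 .\qquad\square$$

Combining Theorems 4.1, 4.3 and 4.5 gives the optimal factors.

**Corollary 4.6.** *Assume (2). For a given method, let $\epsilon_k$ be the supremum of $\|x^{(k)}-x^*\|/\|x^{(0)}-x^*\|$ over all $(A,B)\in\mathcal C$, all $q$ and all $x^{(0)}\ne x^*$. The minimum of $\limsup_{k\to\infty}\epsilon_k^{1/k}$ is*

*(1) $r$ over separate methods, attained by Method 3.3;*

*(2) $\tau$ over joint methods, attained by Method 3.2.*

A triangular solve could in principle cross the whole chain in one sweep. The next theorem shows that a suitable ordering prevents this for both sweeps of TMAOR.

**Theorem 4.7.** *Assume (2), and let $k\ge1$. There are a pair $(A,B)\in\mathcal C$ of order $8k$ and a vector $q\ne0$ with the following property. For all $\alpha\ne0$, all $\beta$, all $\gamma>0$ and all positive diagonal $\Omega$, the result of $k$ TMAOR iterations from $x^{(0)}=0$ satisfies*
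$$\|z^{(k)}-z^*\|\ge\frac{r^{2k}}{\sqrt2}\|z^*\|,\qquad \|w^{(k)}-w^*\|\ge\frac{r^{2k}}{\sqrt2}\|w^*\| .$$

*Proof.* Take the problem of Lemma 4.4 with $\rho=r$, $\ell=4k-1$ and $q=e_0-e_0'$. Its solution is $(z^\circ,w^\circ)$. Order the coordinates so that all odd levels precede all even levels.

We claim that after $i\le2k$ half-steps the iterate belongs to $V_{i-1}$. This is true for $i=0$. Suppose it holds for some $i<2k$. The associated vectors $z,w$ also belong to the coordinate subspace $V_{i-1}$, so $q-Az+Bw\in V_i$.

The only entries of $A$ or $B$ that can map a vector of $V_i$ outside $V_i$ have their column in level $i$ and their row in level $i+1$. There are two cases.

- If $i$ is even, these entries lie above the diagonal, and the next half-step uses a lower triangular matrix $M$.
- If $i$ is odd, they lie below the diagonal, and the next half-step uses an upper triangular matrix $M$.

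In both cases $MV_i\subseteq V_i$. The diagonal entries of $M$ are nonzero, so $M^{-1}V_i=V_i$. By (7), the next iterate belongs to $V_i$, which proves the claim.

Thus $z^{(k)},w^{(k)}\in V_{2k-1}$. Each squared relative error is at least
$$\frac{\sum_{j=2k}^{4k-1}r^{2j}}{\sum_{j=0}^{4k-1}r^{2j}}=\frac{r^{4k}}{1+r^{4k}}\ge\frac{r^{4k}}2 .\qquad\square$$

### 4.3. Beyond the threshold

It remains to examine whether condition (2) can be weakened.

**Theorem 4.8.** *Fix rational numbers $\kappa_A,\kappa_B>1$. Consider HLCPs with rational data whose matrices are symmetric positive definite, with spectral condition numbers at most $\kappa_A$ and $\kappa_B$.*

*(1) If $(\sqrt{\kappa_A}-1)(\sqrt{\kappa_B}-1)\le2$, one can find a solution, or show that none exists, in polynomial time.*

*(2) If $(\sqrt{\kappa_A}-1)(\sqrt{\kappa_B}-1)>2$, deciding whether a solution exists is NP-complete.*

*Proof.* (1) Here $\tau\le1$. By Theorem 4.1, $Az=Bw$ implies $z^Tw\ge0$, and this property is unaffected by the normalization (3). Hence $z^TB^{-1}Az\ge0$ for all $z$. Minimizing $z^TB^{-1}(Az-q)$ subject to $z\ge0$ and $B^{-1}(Az-q)\ge0$ is therefore a convex quadratic program. The HLCP is solvable exactly when this program is feasible with optimal value zero. Rational convex quadratic programs can be solved exactly in polynomial time [21].

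(2) The problem is in NP, since one can guess the zero pattern and solve a linear feasibility problem. We reduce from Subset Sum [22]: given positive integers $c_1,\dots,c_\nu$ and $T$, decide whether $\sum_ic_i\sigma_i=T$ for some $\sigma\in\{0,1\}^\nu$.

We have $(\kappa_A-1)/(2\sqrt{\kappa_A})=\tan(2\arctan s_A)$, and similarly for $B$. Since $\tau>1$, equation (5) shows that the product of these two tangents exceeds $1$. Fix rational numbers $\xi,\eta$ with
$$0<\xi<\frac{\kappa_A-1}{2\sqrt{\kappa_A}},\qquad 0<\eta<\frac{\kappa_B-1}{2\sqrt{\kappa_B}},\qquad \xi\eta>1 .$$
Put $\delta=\xi\eta-1>0$ and $\delta'=\eta(1+2\xi^2)-\xi>0$.

Let $H$ be the matrix of order $\nu+2$ whose last two rows are $(c_1,\dots,c_\nu,0,0)$ and its negative, all other rows being zero. Define
$$A=\begin{pmatrix}I&\xi I+\varepsilon H^T\\ \xi I+\varepsilon H&(1+2\xi^2)I\end{pmatrix},\qquad B=\begin{pmatrix}(1+2\eta^2)I&\eta I\\ \eta I&I\end{pmatrix},$$
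where $\varepsilon=\varepsilon_0/\sum_ic_i$.

For $\varepsilon=0$ both matrices are positive definite. Their condition numbers are $(\xi+\sqrt{1+\xi^2})^2<\kappa_A$ and $(\eta+\sqrt{1+\eta^2})^2<\kappa_B$. Since $\|\varepsilon H\|\le2\varepsilon_0$, we can fix a rational $\varepsilon_0\in(0,\delta'/2]$, independently of the instance, such that $A$ remains positive definite with condition number at most $\kappa_A$.

Put $G=(1+\eta^2)B^{-1}A$. Let $\bar g$ be the largest absolute value of an entry of $G$, and let $K=\nu\delta/\min\{\delta,\delta'/2\}$. Define $b=(b_1;b_2)$ by
$$b_1=(\delta,\dots,\delta,\ \varepsilon\eta T,\ -\varepsilon\eta T)^T,\qquad b_2=(1+K\bar g)\mathbf 1,$$
and set $q=-Bb/(1+\eta^2)$. These data are computable in polynomial time.

The equation $Az-Bw=q$ is equivalent to $(1+\eta^2)w=Gz+b$. With $z=(z_1;z_2)$ and $w=(w_1;w_2)$, its first block is
$$(1+\eta^2)w_1=b_1-(\delta I+\varepsilon\eta H)z_1-(\delta'I-\varepsilon H^T)z_2. \tag{16}$$

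Suppose that $(z,w)$ is a solution. Sum the rows of (16), using $\mathbf 1^TH=0$ and the fact that the entries of $\varepsilon H\mathbf 1$ are at most $\delta'/2$. This gives
$$\delta\|z_1\|_1+\frac{\delta'}2\|z_2\|_1\le\nu\delta ,$$
so $\|z\|_1\le K$. By the choice of $b_2$ we have $w_2>0$, and hence $z_2=0$.

The first $\nu$ rows of (16) now read $(1+\eta^2)w_{1,i}=\delta(1-z_{1,i})$. Complementarity forces $z_{1,i}\in\{0,1\}$. The right-hand sides of the last two rows are
$$-\delta z_{1,\nu+1}-\varepsilon\eta\Big(\sum_ic_iz_{1,i}-T\Big),\qquad -\delta z_{1,\nu+2}+\varepsilon\eta\Big(\sum_ic_iz_{1,i}-T\Big).$$
Both are nonnegative, so $\sum_ic_iz_{1,i}=T$.

Conversely, let $\sigma$ solve the Subset Sum instance. Take $z_1=(\sigma;0;0)$, $z_2=0$ and $w=(Gz+b)/(1+\eta^2)$. By (16), $w_1$ is nonnegative and complementary to $z_1$. Since $\|z\|_1\le\nu\le K$, we also have $w_2>0$. Thus $(z,w)$ solves the HLCP. □

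## 5. Examples

The values in this section are evaluations of (1). No timing experiments are reported.

**Example 5.1.** If $\kappa_A=\kappa_B=\kappa$ and $s=s_A=s_B$, then
$$r=(1+\sqrt2)\,s,\qquad \tau=\frac{2s}{1-s^2}.$$
Condition (2) becomes $\kappa<3+2\sqrt2\approx5.83$. For the unsplit iteration, the estimates of [6, Corollary 4.2] require $\kappa<3$. Table 1 lists further values. Of its rows, only the first satisfies $(\kappa_A-1)(\kappa_B-1)<4$.

Table 1: Optimal worst-case factors per round.

| $\kappa_A$ | $\kappa_B$ | $r$ (separate) | $\tau$ (joint) |
|---|---|---|---|
| 2.25 | 2.25 | 0.483 | 0.417 |
| 4 | 4 | 0.805 | 0.750 |
| 9 | 2.25 | 0.822 | 0.778 |
| 100 | 1.21 | 0.909 | 0.901 |
| 9 | 4 | 1 (threshold) | 1 (threshold) |

**Example 5.2.** In [6, Example 5.1], $A$ is the five-point Laplacian plus $\mu I$. The matrix $B$ is block diagonal, with blocks $\operatorname{tridiag}(-1,4+\nu,-1)$. Their spectra lie in $[\mu,8+\mu]$ and $[2+\nu,6+\nu]$.

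For $\mu=\nu=4$ we obtain $r\approx0.468$ and $\tau\approx0.409$ on every mesh. For $\mu=0$ and $\nu=4$, the values tested in [6], condition (2) fails on fine meshes. Convergence in that case has to be explained by properties other than the extreme eigenvalues, such as the $H_+$ structure.

## 6. Conclusion

For symmetric positive definite $A$ and $B$ satisfying (2), the extreme eigenvalues determine the optimal worst-case factors exactly. Among deterministic methods, the optimal factor per round is $r$ when the two matrices are used separately and $\tau$ when they may be combined. The first is attained without solving any linear system. Both factors reach $1$ on Strang's curve, beyond which deciding solvability is NP-complete.

The lower bounds use dimensions that grow with the number of rounds, and they do not exclude faster convergence on a particular problem. We have also not determined the optimal factor when products with $A$ and with $B$ are counted one at a time.
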